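# The Price of Short Parity Constraints in Approximate Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

The linear regions of a rectifier network, like the solutions of any 0–1 formulation, can be counted approximately by adding random parity constraints and calling a solver. Solvers prefer short constraints, whereas the classical guarantees need long ones. We determine how many solver calls it costs to keep them short.

Our first contribution is an algorithm that estimates the size of any solution set on $n$ binary variables within a factor $1\pm\varepsilon$. It makes $2^{O(n/k)}\mathrm{poly}(n)/\varepsilon^2$ calls, with parity constraints on at most $k\ge2$ variables. The previous overhead was $2^{O(n\log^2k/k)}$. The algorithm rests on a new hashing theorem: if the variables are split into $B$ blocks of any sizes, then constraints involving only two blocks each suffice, with overhead $36^B$.

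Our second contribution is a matching lower bound for all adaptive algorithms that access the set only through feasibility calls and add no variables. For sets of size between $2^m$ and $2^{3m}$, where $m\le n/16$, the logarithm of the optimal number of calls is
$$\min\{m,\,n/k\}\cdot\exp\Big(-\Theta\Big(\frac{km}{n\log(2n/m)}\Big)\Big),$$
up to a constant factor and an additive $O(\log n)$.

## 1 Introduction

A network of Rectified Linear Units (ReLUs) is affine on each set of inputs that activate the same units. The number of these linear regions is a standard measure of expressiveness (Montúfar et al. 2014). For a trained network, the regions can be listed with a Mixed-Integer Linear Programming (MILP) formulation that has one binary variable per unit (Serra, Tjandraatmadja, and Ramalingam 2018). However, the list can be exponentially long.

Serra and Ramalingam (2020) replaced listing by hashing. Their algorithm MIPBound adds random parity constraints until the formulation becomes infeasible. A parity constraint on $k$ variables takes $2^{k-1}$ inequalities (Jeroslow 1975), so they keep $k$ small. What they obtain is a probabilistic lower bound, with no guarantee that it is close to the true count.

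This leaves open what short constraints can achieve when they are chosen as well as possible. We answer that question in terms of the number of solver calls.

### 1.1 Linear Regions and the Cost of Counting Them

Exact counting is #P-hard with one hidden layer. With two or more, approximation is also hard under several definitions of a region (Stargalla, Hertrich, and Reichman 2025). For one hidden layer on an unrestricted domain, the regions are the cells of a hyperplane arrangement, and Guo and Mousa (2026) give a polynomial-time approximation scheme for their number. That scheme does not cover deep networks or bounded domains, whereas methods based on a solver apply to both.

### 1.2 Counting and Short Parity Constraints

Parity constraints on about $n/2$ variables reduce approximate counting to polynomially many feasibility calls (Stockmeyer 1985; Valiant and Vazirani 1986; Gomes, Sabharwal, and Selman 2006). Gomes et al. (2007) observed that much shorter constraints often work well. Two lines of research give guarantees for them.

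The first line keeps the number of calls polynomial and shortens the constraints when the solution set is large (Ermon et al. 2014; Achlioptas and Theodoropoulos 2017; Meel and Akshay 2020). For example, size $O(\log n)$ suffices for sets with $2^{\Omega(n)}$ points. Limits on sparsity are known for fixed hash families (Bogdanov and Guo 2013). They do not cover algorithms that choose constraints after seeing solutions.

The second line fixes $k$ and accepts an exponential overhead. Calabro et al. (2008) isolate one solution with constraints of size $k$ with probability $2^{-O(n\log^2k/k)}$. They also show that oblivious isolation cannot beat $2^{-\Omega(n/k)}$. Traxler (2016) and Dell and Lapinskas (2018) carried this approach over to counting. The latter obtain overhead $2^{O(n\log^2k/k)}$ and raise the possibility of $2^{o(n/k)}$.

Related reductions use only variable fixings, which are constraints of size one (Thurley 2012; Clinch et al. 2026). The subexponential algorithms recently reported for formulas of bounded width (see Kundu et al. 2026) read the formula itself, and so do not apply to a set accessed through a solver.

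### 1.3 Contributions of This Paper

All of our bounds are unconditional. They count solver calls rather than the time spent inside the solver.

(i) We show that $2^{O(n/k)}\mathrm{poly}(n)/\varepsilon^2$ calls with parity constraints of size at most $k$ give a $(1\pm\varepsilon)$ estimate for every set, and that fewer calls suffice for large sets. In particular, this applies to the linear regions of a rectifier network on a polytope. See Section 4.

(ii) We prove matching lower bounds for adaptive algorithms with black-box access to the set. In the worst case, $2^{\Omega(n/k)}$ calls are needed even if each constraint may be an arbitrary predicate on $k$ variables. See Section 5.

Theorem 1 and Table 1 combine the two directions. Section 6 gives consequences, including an isolation lemma that closes the gap left by Calabro et al. (2008) in the exponent.

## 2 Preliminaries and Notations

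Logarithms are in base 2 unless written $\ln$, and $[n]=\{1,\dots,n\}$. Let $S\subseteq\{0,1\}^n$ be nonempty, with $N=|S|$ and $\eta=\log N$. A *parity constraint* is a linear equation over $\mathbb F_2$, and its *size* is the number of variables in it.

A *call* submits any number of constraints on the $n$ variables. The solver reports whether some point of $S$ satisfies them all. Our algorithms use only this answer, while our lower bounds also let the solver return a feasible point of its choice. No variables may be added, since a long constraint could otherwise be rewritten as a chain of short ones. By fixing variables one at a time, we can list the feasible points of a call with $O(n)$ further calls per point.

Let $T(n,k,m)$ be the least number of calls, with parity constraints of size at most $k$, that a randomized algorithm needs for the following task. For every $S$ with $2^m\le N\le2^{3m}$, it must output a number in $[N/2,\,3N/2]$ with probability at least $3/4$. Define
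$$c=\frac{km}{n\log(2n/m)},\qquad \Lambda=\min\{m,\,n/k\}.$$

**Theorem 1.** *There is an absolute constant $C$ such that, for all integers $1\le k\le n$ and $1\le m\le n/16$,*
$$\Lambda\,e^{-C(1+c)}-C\log n\;\le\;\log T(n,k,m)\;\le\;C\Lambda\,e^{-c/60}+C\log n .$$

| Range of $m$ | $\log T(n,k,m)$ | Interpretation |
|---|---|---|
| $m\le n/k$ | $\Theta(m)$ | Only polynomially better than listing |
| $n/k\le m\le (n/k)\log k$ | $\Theta(n/k)$ | Hardest sets |
| $m\ge (n/k)\log k$ | $\Theta(n/k)\,e^{-\Theta(c)}$ | Cost falls quickly as the set grows |

*Table 1: The regimes of Theorem 1 for $k\ge2$ and $m\le n/16$, up to an additive $O(\log n)$.*

## 3 Counting and MILP Solver Calls

Consider a rectifier network whose inputs range over a polytope. For a unit with preactivation $g_i$ and output $h_i$, and for a large enough constant $M$, impose
$$g_i=h_i-\bar h_i,\qquad 0\le h_i\le Mz_i,\qquad 0\le\bar h_i\le M(1-z_i),\qquad f\le h_i+M(1-z_i).$$
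A binary vector $z$ is an activation pattern exactly when these constraints have a solution with $f>0$ (Serra, Tjandraatmadja, and Ramalingam 2018). If $S$ is the set of activation patterns, then $N$ is the number of linear regions and a call is one MILP maximizing $f$. Units whose state never changes, called *stable*, need no binary variable.

MIPBound draws the $k$ variables of each constraint and its parity uniformly and independently. That choice cannot attain the bound of Theorem 1, even on networks.

**Proposition 2.** *Let $2\le k\le n/512$. There is a network with one hidden layer of $n$ units, on a simplex, for which any $r\ge\eta/2$ uniformly drawn constraints of size $k$ are feasible with probability $2^{-\Omega(n\log k/k)}$.*

*Proof.* Let $v=\lfloor n/(512k)\rfloor$. Take $g_i=x_i-1$ on the domain $x\ge0$, $\sum_ix_i\le v+1/2$. The patterns are the vectors with at most $v$ ones, so $\eta\ge v\log(512k)$.

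With probability at least $1-e^{-r/8}$, at least $r/4$ constraints ask for odd parity. A given pattern satisfies each of those with probability at most $kv/n\le2^{-9}$. In that case, some pattern survives with probability at most $2^{\eta-9r/4}\le2^{-\eta/8}$. ∎

We therefore look for other distributions, and first describe what we need from them. For a binary matrix $H$ with $n$ columns and for $z\in S$, let
$$\mathrm{col}_H(z)=|\{z'\in S:Hz'=Hz\}|.$$
For a distribution $\mathcal H$ of such matrices, let $W(z)=\mathbb E_{H\sim\mathcal H}[1/\mathrm{col}_H(z)]$. The *overhead* of $\mathcal H$ on $S$ is
$$\frac1N\sum_{z\in S}\frac1{W(z)}.$$
By Jensen's inequality, every event $\mathcal E$ of positive probability satisfies
$$\frac1{W(z)}\le\frac{\mathbb E[\mathrm{col}_H(z)\mid\mathcal E]}{\Pr[\mathcal E]}.\tag{1}$$
The event may depend on $z$. Hence, different points may rely on different random choices.

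Algorithm 1 turns small overhead into an estimate. It uses distributions $\mathcal H_r$ of matrices with $r$ rows. Its second step estimates $1/W(z)$ by a waiting time, as in the coverage algorithm of Karp, Luby, and Madras (1989).

> **Algorithm 1: One trial with $r$ constraints.**
>
> 1. Draw $H\sim\mathcal H_r$ and a uniform $y\in\{0,1\}^r$. List $\{z\in S:Hz=y\}$. If the list is empty, return $0$. Otherwise choose $z$ uniformly from it.
> 2. Repeat the following round until one is completed. Draw a new $H'\sim\mathcal H_r$ and list $\{z'\in S:H'z'=H'z\}$. On finding the $j$-th point, for each $j\ge2$, abandon the round with probability $1/j$.
> 3. Return $2^r$ times the number of rounds.

**Lemma 3.** *Suppose that we know a number $K$ such that $\mathcal H_r$ has overhead at most $K$ on $S$ whenever $\eta\le r\le n$. For $0<\varepsilon\le1/2$, we can estimate $N$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, using $O(Kn^3/\varepsilon^2)$ calls. Each call consists of the rows of one sampled matrix and some variable fixings.*

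The proof is in Appendix A.

## 4 Upper Bound on the Number of Calls

Split the variables into $B$ blocks, and let $z_b$ denote the part of $z$ in block $b$. Let $X$ be uniform on $S$. For $z\in S$ and $D\subseteq[B]$, define
$$e_b(z)=-\log\Pr[X_b=z_b\mid X_a=z_a\text{ for all }a<b],\qquad e_z(D)=\sum_{b\in D}e_b(z).$$
These numbers are nonnegative and $e_z([B])=\eta$.

One could guess each $e_b(z)$ and place that many constraints on block $b$, in the spirit of Dell, Lapinskas, and Meeks (2022). Each guess must then be accurate to about one bit, which costs $k^{\Theta(n/k)}$ for blocks of size $k$. We show that a much coarser guess is enough if each constraint involves two blocks. The second block lets a shortage of information in one block be covered by a surplus in another.

Our first lemma is a form of Kraft's inequality. Arguments of this kind appear in Nisan and Zuckerman (1996).

**Lemma 4.** *For every $y\in\{0,1\}^n$ and $D\subseteq[B]$,*
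$$\sum_{z\in S:\ z_b=y_b\ \forall b\notin D}2^{-e_z(D)}\le1 .$$

*Proof.* Generate a string block by block. For $b\notin D$, copy $y_b$. For $b\in D$, draw from the law of $X_b$ given the blocks generated so far. Stop if the current prefix has no extension in $S$. Each $z$ in the sum is generated with probability $2^{-e_z(D)}$. ∎

Let $\mathcal W_B$ be the set of nonnegative integer vectors $w$ of length $B$ with $5B<\sum_bw_b\le6B$. Then
$$|\mathcal W_B|\le\binom{7B}{B}\le(7^7/6^6)^B<18^B.$$
Given $w\in\mathcal W_B$, we draw a *two-block row* as follows. Choose block $I$ with probability proportional to $w_I$. Independently, choose block $J$ with probability proportional to $w_J+2$. Then take a uniformly random linear form in the variables of these two blocks.

**Lemma 5.** *Let $p$ be a probability vector on $[B]$ and let $w_b=\lfloor6Bp_b\rfloor$. Then $w\in\mathcal W_B$, and every $A\subseteq[B]$ satisfies*
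$$\Pr[I\in A\text{ and }J\in A]\le2^{p(A)}-1 .$$

*Proof.* Each rounding loses less than one, so $w\in\mathcal W_B$. Let $t=p(A)$, $\alpha=\Pr[I\in A]$ and $\alpha'=\Pr[J\in A]$.

Suppose that $t\le1/3$. Then $\alpha\le6t/5$ and $\alpha'\le(6t+2)/7\le4/7$. Hence
$$\alpha\alpha'\le\tfrac{24}{35}t\le t\ln2\le2^t-1.$$

Now suppose that $t\ge1/3$. Both normalizing sums are at most $8B$, so
$$(1-\alpha)+(1-\alpha')\ge\frac{\sum_{b\notin A}2(w_b+1)}{8B}\ge\frac32(1-t).$$
Therefore $\alpha\alpha'\le\big(\frac{\alpha+\alpha'}2\big)^2\le\big(\frac{1+3t}4\big)^2$.

The function $\varphi(t)=2^t-1-(1+3t)^2/16$ is concave on $[0,1]$, because $\varphi''\le2\ln^22-9/8<0$. Moreover, $\varphi(1/3)=2^{1/3}-5/4>0$ and $\varphi(1)=0$. Hence $\varphi\ge0$ on $[1/3,1]$. ∎

**Theorem 6 (two-block hashing).** *Fix any partition of the variables into $B$ blocks. Let $\mathcal H_r$ choose $w$ uniformly from $\mathcal W_B$ and then draw $r$ independent two-block rows for that $w$. For every $S$ and every $r\ge\eta$, the overhead of $\mathcal H_r$ is at most $36^B$.*

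*Proof.* The case $N=1$ is immediate, so let $\eta>0$. For $z\in S$, put $p_b=e_b(z)/\eta$. Let $\mathcal E_z$ be the event that $w_b=\lfloor6Bp_b\rfloor$ for all $b$. Its probability is at least $18^{-B}$.

Let $z'\in S$ differ from $z$ on exactly the blocks in $D$, and let $A=[B]\setminus D$. A row takes the same value on $z$ and $z'$ if $I,J\in A$, and otherwise does so with probability $1/2$. Given $\mathcal E_z$, Lemma 5 bounds the probability of equal values by
$$\frac{1+(2^{p(A)}-1)}2=2^{-p(D)}.$$
Since $r\ge\eta$, it follows that $\Pr[Hz=Hz'\mid\mathcal E_z]\le2^{-e_z(D)}$.

We now sum over $z$ with $z'$ and $D$ fixed, and apply Lemma 4:
$$\sum_{z\in S}\mathbb E[\mathrm{col}_H(z)\mid\mathcal E_z]\le\sum_{z'\in S}\ \sum_{D\subseteq[B]}\ \sum_{z\in S:\ z_b=z'_b\ \forall b\notin D}2^{-e_z(D)}\le N2^B.$$
By (1), the overhead is at most $18^B\,2^B$. ∎

With blocks of at most $\lfloor k/2\rfloor$ variables, the rows have size at most $k$ and the overhead is $2^{O(n/k)}$.

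For large sets we can do better by adding a uniformly drawn sparse form to each row. That form handles nearby pairs of points, as in the analyses of Ermon et al. (2014) and Meel and Akshay (2020). It leaves a small bias on distant pairs, which we absorb by applying two-block hashing to a small fraction of the blocks.

**Theorem 7.** *Let $2\le k\le n$ and $1\le m\le n$. There are distributions $\mathcal H_r$ with rows of size at most $k$ whose overhead is at most*
$$n^{O(1)}\,2^{O\left((n/k)\,e^{-c/60}\right)}$$
*on every $S$ with $m\le\eta\le r$.*

*Proof.* If $c<200$, use Theorem 6. Assume now that $c\ge200$, which implies $k\ge200$.

*The distribution.* Let $k'=\lfloor k/2\rfloor\ge k/3$ and $\beta=e^{-c/60}$. Split the variables into $B=O(n/k)$ blocks of at most $k/4$ variables. Split the blocks into $g=\min\{B,\lfloor(\ln2)/\beta\rfloor\}$ nonempty groups, each with at most
$$B'=\lceil B/g\rceil=O(1+\beta n/k)$$
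blocks. Choose a group $G$ uniformly, and then $w\in\mathcal W_{|G|}$ uniformly.

Each of the $r$ independent rows is the sum of two independent forms. The first is a two-block row on $G$ for $w$. The second draws $k'$ variables uniformly with replacement and gives each draw a uniform coefficient.

Let $z,z'$ be at Hamming distance $d$, and let $A$ be the set of blocks of $G$ on which they agree. A row takes the same value on both with probability
$$\rho=\tfrac12\big(1+(1-d/n)^{k'}q\big),\qquad\text{where } q=\Pr[I,J\in A].$$

For each $z$, choose a group $G_z$ with $e_z(G_z)\ge\eta/g$. Let $\mathcal E_z$ be the event that $G=G_z$ and that $w$ is the vector of Lemma 5 for $p_b=e_b(z)/e_z(G_z)$, $b\in G_z$. Then $\Pr[\mathcal E_z]\ge18^{-B'}/g$.

Put $\theta=k\eta/n$ and $\lambda=\log(2n/\eta)\ge1$. Since $\eta\ge m$, we have $\theta/\lambda\ge c$. Call a pair *near* if $d\le d_0=\eta/(20\lambda)$, and *distant* otherwise. In both cases we use $\rho^r\le\rho^\eta$.

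*Near pairs.* If $d\le n/k'$, then $\rho\le1-0.3k'd/n$, so $\rho^\eta\le e^{-0.1\theta d}$. For fixed $z$, these pairs contribute at most
$$(1+e^{-0.1\theta})^n\le\exp(ne^{-0.1\theta})$$
expected collisions. We have $k=\theta n/\eta\le\theta\,2^{\theta/200}$ and $\theta\ge c\ge200$. Hence
$$ne^{-0.1\theta}\le(n/k)\,e^{-0.05\theta}\le\beta n/k.$$

If $n/k'<d\le d_0$, then $\rho\le(1+1/e)/2<2^{-1/2}$. At most $(en/d_0)^{d_0}\le2^{\eta/2}$ points lie within distance $d_0$ of $z$. These pairs therefore contribute at most $1$.

*Distant pairs.* Here $(1-d/n)^{k'}\le e^{-\theta/(60\lambda)}\le\beta$. Given $\mathcal E_z$, Lemma 5 and the inequality $2^t-1\le t$ on $[0,1]$ give $q\le g\,e_z(A)/\eta$. Since $\beta g\le\ln2$,
$$\rho^\eta\le2^{-\eta}\exp\big(\beta g\,e_z(A)\big)\le2^{-e_z([B]\setminus A)}.$$
There are at most $g2^{B'}$ possible sets $A$. For fixed $z'$ and $A$, Lemma 4 bounds the sum over $z$ by $1$. Distant pairs thus contribute at most $Ng2^{B'}$ in total.

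By (1), the overhead is at most $g\,18^{B'}\big(e^{\beta n/k}+1+g2^{B'}\big)$. This has the stated form because $g\le n$. ∎

The upper bound of Theorem 1 follows. If $m\le n/k$, then $c\le1$ and we list $S$ with $O(n2^{3m})$ calls. Otherwise $k\ge2$, and we combine Theorem 7 with Lemma 3.

## 5 Lower Bound on the Number of Calls

We hide a structured set behind a smaller random one. The random set makes every call of small rank feasible, and the structured set is unlikely to meet a call of large rank. The reason is that short parity checks are biased on sparse vectors, an observation going back to Gallager (1963). Since the algorithm chooses the checks, we must also handle variables that occur in very many of them.

**Lemma 8.** *Let $\xi$ be a uniformly random $v$-subset of $[n]$, where $1\le v\le n/8$.*

*(a) If $R\subseteq[n]$ and $|R|\le k\le n/8$, then $\mathbb E(-1)^{|\xi\cap R|}\ge e^{-8kv/n}$.*

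*(b) If $f(\xi)$ changes by at most $d$ when one element is exchanged, then $\Pr[f\ge\mathbb Ef+t]\le\exp(-t^2/(2vd^2))$ for all $t\ge0$.*

*Proof.* (a) Let $\gamma_i$ be the expectation when $|R|=i$. Let $\sigma_j=-1$ for $j\in\xi$ and $\sigma_j=1$ otherwise. Multiplying $\prod_{j\in R}\sigma_j$ by $\sum_j\sigma_j=n-2v$ and taking expectations gives
$$(n-2v)\gamma_i=i\gamma_{i-1}+(n-i)\gamma_{i+1},$$
where $\gamma_0=1$ and the first term on the right is absent for $i=0$.

Put $u=4v/n\le1/2$. We show by induction that $\gamma_{i+1}\ge(1-u)\gamma_i>0$ for $i\le n/8$. For $i\ge1$, the hypothesis gives $\gamma_{i-1}\le(1+2u)\gamma_i$. Hence, including the case $i=0$,
$$\frac{\gamma_{i+1}}{\gamma_i}\ge1-\frac{2v+2ui}{n-i}\ge1-\frac{3v}{7n/8}\ge1-u.$$
Finally, $(1-u)^k\ge e^{-2uk}$.

(b) Reveal the elements of $\xi$ one at a time. Two choices for the next element can be coupled so that the final sets differ by at most one exchange. The martingale differences are thus at most $d$, and Azuma's inequality applies. ∎

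**Theorem 9.** *For $1\le k\le n$ and $1\le m\le n/16$,*
$$\log T(n,k,m)\ge\Lambda e^{-O(1+c)}-O(\log n).$$

*Proof.* The claim is trivial if $m<20\log n$ or $k>n/8$, so assume otherwise.

*Parameters.* Let $\theta=km/n$ and $\lambda=\log(2n/m)$, so that $c=\theta/\lambda$. Set
$$s=\max\{1,\lfloor\min\{\theta,\lambda/2\}\rfloor\},\qquad v=\lceil(m+3)/s\rceil,\qquad a=4+8c .$$
These choices have the following properties:

- $m+3\le vs\le2m$, and so $v\le n/8$.
- $v2^s\le2m\max\{2,\sqrt{2n/m}\}\le n$.
- $v\ge\Lambda$, because $s\le\max\{1,\theta\}$.
- $kv/n\le2\theta/s\le a$, because $s\ge\frac12\min\{\theta,\lambda/2\}$.

Let $\ell=vs-3-\lceil3\log n\rceil$, which is at least $vs/2$.

*Two instances.* There is a set $Y$ of exactly $2^{vs-3}$ points that meets every affine subspace of codimension at most $\ell$. Indeed, that many independent uniform points miss a given subspace with probability at most $e^{-n^3}$, and there are at most $2^{(n+1)\ell}$ subspaces. Repeated points can be replaced by new ones. Fix such a set $Y$.

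Choose a uniform injection $u:[v]\times[2^s]\to[n]$ and an independent uniform point $z^0\in\{0,1\}^n$. For a tuple $j\in[2^s]^v$, let $\xi_j$ be the indicator vector of $\{u(i,j_i):i\in[v]\}$. Define
$$Z=\{z^0+\xi_j:j\in[2^s]^v\}.$$
Then $|Z|=2^{vs}=8|Y|$. Both $Y$ and $Y\cup Z$ have size between $2^m$ and $2^{3m}$, and no output is correct for both.

*One call of large rank.* Let $H$ have $\ell$ independent rows of size at most $k$, and let $y\in\{0,1\}^\ell$. Since $Hz^0$ is uniform,
$$\Pr[Z\text{ contains a solution of }Hz=y]=2^{-\ell}\,\mathbb E\,\big|\{H\xi_j:j\in[2^s]^v\}\big|.\tag{2}$$

Put $\beta=e^{-8a}\le e^{-32}$. Call a column of $H$ *heavy* if it has more than $\Delta=as/\beta^6$ ones, and *light* otherwise. The matrix has at most $\ell k\le asn$ ones, so at most $\beta^6n$ columns are heavy. Call a tuple $j$ *typical* if both of the following hold:

- $\xi_j$ selects at most $2\beta^6v$ heavy columns.
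- The sum over $\mathbb F_2$ of the light columns selected by $\xi_j$ has at most $(1/2-\beta/4)\ell$ ones.

For fixed $j$, the support of $\xi_j$ is a uniform $v$-subset. By Lemma 8(b), the first condition fails with probability at most $\exp(-\beta^{12}v/2)$.

By Lemma 8(a), applied to the light part of each row, the sum in the second condition has at most $(1-\beta)\ell/2$ ones in expectation. One exchange alters that number by at most $2\Delta$. The second condition thus fails with probability at most
$$\exp\Big(-\frac{(\beta\ell/4)^2}{8v\Delta^2}\Big)\le\exp\Big(-\frac{\beta^{14}v}{512a^2}\Big)=:\delta.$$
Tuples that are not typical therefore contribute at most $2^{vs-\ell}\cdot2\delta=O(n^3\delta)$ to (2).

Now fix $u$, and count the values of $H\xi_j$ over typical tuples. The heavy part is determined by a set of at most $2\beta^6v$ indices $i$ and their values $j_i$. The binary entropy function satisfies $h(x)\le2\sqrt x$, so the number of heavy parts is at most
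$$2^{v\,h(2\beta^6)+2\beta^6vs}\le2^{5\beta^3vs}.$$
By Hoeffding's inequality, the number of light parts is at most $2^\ell e^{-\beta^2\ell/8}\le2^\ell e^{-\beta^2vs/16}$. Typical tuples thus contribute at most $e^{-\beta^2vs/32}\le\delta$ to (2). In total, the probability in (2) is $O(n^3\delta)$.

*Adaptive algorithms.* Let the solver return the first feasible point of $Y$ whenever there is one. Fix the coins of an algorithm making at most $T$ calls, and run it on $Y$. The calls of this run do not depend on $Z$.

An inconsistent call, or a call of rank at most $\ell$, has the same answer on $Y\cup Z$. Every other call contains $\ell$ independent rows, so it meets $Z$ with probability $O(n^3\delta)$. The runs on $Y$ and $Y\cup Z$ therefore differ with probability $O(Tn^3\delta)$.

For a correct algorithm, they must differ with probability at least $1/2$ over its coins and $Z$. Hence $T=\Omega(1/(n^3\delta))$. The claim follows because $\ln(1/\delta)=ve^{-O(a)}$ and $v\ge\Lambda$. ∎

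This completes the proof of Theorem 1. In the worst case, it does not help to replace parity by other kinds of short constraints.

**Theorem 10.** *Let $n/k$ exceed a sufficiently large constant, and allow each constraint to be any predicate on at most $k$ variables. An algorithm that outputs a number in $[N/2,\,3N/2]$ with probability at least $3/4$ for every $S$ needs $2^{\Omega(n/k)}$ calls.*

The proof is in Appendix B.

## 6 Consequences

We first return to rectifier networks. The next corollary applies Theorem 6 and Lemma 3, once with blocks of $\lfloor k/2\rfloor$ units and once with the layers as blocks.

**Corollary 11.** *Consider a rectifier network on a polytope, with $L$ hidden layers and $n$ binary variables in its formulation. For $0<\varepsilon\le1/2$, its number of linear regions can be estimated within $1\pm\varepsilon$, with probability at least $3/4$, by solving either*

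*(a) $2^{O(n/k)}n^3/\varepsilon^2$ MILPs whose parity constraints involve at most $k$ units each, for any $2\le k\le n$; or*

*(b) $O(36^Ln^3/\varepsilon^2)$ MILPs whose parity constraints involve at most two layers each.*

We can also tell how short the constraints may be if the number of calls is to remain polynomial.

**Corollary 12.** *In the model of Section 2, polynomially many calls with parity constraints of size at most $k$ suffice*

*(a) for all sets, if and only if $k=\Omega(n/\log n)$;*

*(b) for all sets with $2^m\le N\le2^{3m}$, where $n^{\Omega(1)}\le m\le n/16$, if and only if $k=\Omega\big(\frac nm\log\frac{2n}m\log n\big)$.*

*Proof.* Part (a) follows from Theorems 6 and 10. The condition in (b) says that $c=\Omega(\log n)$.

For $c\ge60\ln n$, the upper bound of Theorem 1 is $O(\log n)$. If instead $c\le\epsilon_0\log n$ for a small enough constant $\epsilon_0$, then $n/k=m/(c\log(2n/m))$ gives $\Lambda\ge m/O(\log^2n)$. The lower bound on $\log T$ is then $n^{\Omega(1)}$. ∎

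In part (b), the threshold is determined up to a constant factor: a large enough constant suffices, and a small enough one does not. Sufficiency is essentially known from the first line of work in Section 1.2. Necessity shows that adaptivity cannot improve on it. In particular, sets with $m=\Theta(n)$ in this range need constraints of size $\Omega(\log n)$.

**Corollary 13.** *For $2\le k\le n$, one can sample, without access to $S$, a system of parity constraints of size at most $k$ that has exactly one solution in $S$ with probability at least $2^{-O(n/k)}/(n+1)$.*

The proof is in Appendix C. This removes the factor $\log^2k$ from the exponent of Calabro et al. (2008), and so matches their limit for oblivious isolation.

Finally, the overhead in Theorem 6 does not depend on the block sizes, so it applies to variables with large domains. Dell, Lapinskas, and Meeks (2022) count witnesses of size $t$ among $\nu$ elements with $(t\log\nu)^{O(t)}$ decision calls, restricting each position separately. For black-box calls of that kind and fixed $t$, $(\log\nu)^{\Omega(t)}$ are necessary (Dell, Lapinskas, and Meeks 2024). Restricting pairs of positions avoids this barrier.

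**Corollary 14.** *The number of $t$-cliques of a graph on $\nu$ vertices can be estimated within $1\pm\varepsilon$, with probability at least $3/4$, using $O(36^t(t\log\nu)^3/\varepsilon^2)$ tests for the existence of a $t$-clique in graphs with at most $t\nu$ vertices.*

*Proof.* One test settles whether there is any clique. Let $S$ be the set of ordered cliques, encoded with one block of $\lceil\log\nu\rceil$ bits per vertex. Its points are the $t$-cliques of a $t$-partite graph built from $t$ copies of the vertex set. A constraint on one block deletes vertices of that graph, and a constraint on two blocks deletes edges. Apply Theorem 6 and Lemma 3, and divide by $t!$. ∎

## 7 Conclusion

Short parity constraints give two-sided estimates for every solution set, at a worst-case price of $2^{\Theta(n/k)}$ solver calls up to polynomial factors. Uniformly drawn constraints do not reach that price. It is reached by guessing roughly how the information in a solution is spread over blocks of variables, and then tying the blocks together in pairs.

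Two limitations remain. First, our constants are not tuned: the bound $36^B$ does not improve on $2^n$ for $k<12$, and we make no claim about practical running times. Second, the lower bounds concern arbitrary sets behind a feasibility oracle. An algorithm that reads the weights of a network, or that exploits the objective function of an MILP, is not subject to them.

## Appendix A: Analysis of Algorithm 1

*Proof of Lemma 3.* Step 1 chooses a given $z\in S$ with probability $2^{-r}W(z)$. A round whose list has $t$ points is completed with probability $\prod_{j=2}^t(1-1/j)=1/t$. Given $z$, the number of rounds is therefore geometric with success probability $W(z)$. The output $Q$ of a trial satisfies
$$\mathbb EQ=N,\qquad\mathbb EQ^2\le2^{r+1}\sum_{z\in S}\frac1{W(z)}.$$

Step 1 lists $N/2^r$ points on average. A round lists at most $1+\sum_{j\le2^n}1/j=O(n)$ points on average. The expected number of rounds in a trial is $\mathbb EQ/2^r=N/2^r$. By Wald's identity, a trial with $r\ge\eta$ makes $O(n^2)$ calls on average.

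Let $\bar Q_r$ be the mean of $R=\lceil3200K/\varepsilon^2\rceil$ trials. If $N\le2^r\le80N$, then $\mathbb EQ^2\le160KN^2$, and Chebyshev's inequality gives
$$\Pr[|\bar Q_r-N|>\varepsilon N]\le1/20.\tag{3}$$

Compute $\bar Q_r$ for $r=n,n-1,\dots,0$, and stop at the first $r$ with $\bar Q_r\ge2^{r-2}$. Output an independent copy of that $\bar Q_r$. The work done at levels $r\ge\eta$, including the final copy, takes $O(Rn^3)$ calls on average. Abort if the total exceeds twenty times that bound.

There are four ways to fail:

- The scan stops with $2^r>80N$. By Markov's inequality, this has probability at most $\sum_{2^r>80N}4N/2^r<1/10$.
- The scan passes $r=\lceil\eta\rceil$. There $2^{r-2}<N/2$, so by (3) this has probability at most $1/20$.
- The scan stops with $N\le2^r\le80N$, but the final copy is inaccurate. By (3), this has probability at most $1/20$.
- The work at levels $r\ge\eta$ exceeds the budget. This has probability at most $1/20$.

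These probabilities add up to at most $1/4$. ∎

## Appendix B: Arbitrary Constraints on Few Variables

We use the switching lemma of Håstad (1986), in the form given by Beame (1994). Let $F$ be a CNF formula of width at most $k$. Restrict it to a uniformly random subcube of dimension $pn$, where $p\le1/7$. Then the restriction needs a decision tree of depth at least $t$ with probability at most $(7pk)^t$.

*Proof of Theorem 10.* Every call is a CNF formula of width at most $k$. Its *density* is the fraction of $\{0,1\}^n$ that satisfies it.

Let $m$ be the largest multiple of $8$ with $m+3\le n/(14k)$, and let $M=2^m$. Suppose that an algorithm makes at most $T=2^{m/8}$ calls, and fix its coins. Let $Y$ consist of independent uniform points $y^1,\dots,y^M$. Let $Z$ be an independent uniform subcube of dimension $m+3$. No output is correct for both $Y$ and $Y\cup Z$. On both sets, let the solver return the feasible $y^i$ of least index whenever there is one.

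We first show that, in the run on $Y$, every infeasible call has density below $2^{-m/2}$ with high probability. Fix a sequence of fewer than $T$ answers, each being an index or "infeasible". The next call after these answers depends only on the points named in the sequence. If its density is at least $2^{-m/2}$, it misses all the other points with probability at most $\exp(-(M-T)2^{-m/2})$. There are at most $T(M+1)^T$ sequences, so the union bound tends to $0$ as $m$ grows.

Now let $F$ have density below $2^{-m/2}$. By Markov's inequality, its relative density in $Z$ is at least $2^{-m/4}$ with probability at most $2^{-m/4}$. If the relative density is positive but smaller than $2^{-m/4}$, the restriction needs a decision tree of depth at least $m/4$. Since $7k(m+3)/n\le1/2$, that also has probability at most $2^{-m/4}$.

Hence $Z$ meets one of the infeasible calls of low density with probability at most $2T2^{-m/4}$. The runs on $Y$ and $Y\cup Z$ therefore coincide with probability tending to $1$. A correct algorithm makes them differ with probability at least $1/2$, which is a contradiction for large $m$. ∎

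## Appendix C: Isolating One Solution

*Proof of Corollary 13.* Use $B=O(n/k)$ blocks of at most $\lfloor k/2\rfloor$ variables, and let $K=36^B$. Choose $r$ uniformly from $\{0,\dots,n\}$, draw $H\sim\mathcal H_r$ as in Theorem 6, and choose $y$ uniformly. Let $S'=\{z\in S:Hz=y\}$.

Condition on $r=\lceil\eta\rceil$. By the inequality between the arithmetic and harmonic means,
$$\Pr[S'\ne\emptyset]=2^{-r}\sum_{z\in S}W(z)\ge\frac1{2K}.$$
Also $\mathbb E|S'|\le1$. Hence $1\le|S'|\le4K$ with probability at least $1/(4K)$.

Next, for each block $b$ independently, choose an integer $j_b\ge1$ with probability $2^{-j_b}$. Add $j_b$ uniformly random parity constraints on that block.

We analyze the blocks in order. Suppose that the surviving points take $t_b$ distinct values on block $b$, and fix a least frequent value. Let $j$ satisfy $2t_b\le2^j<4t_b$. The probability that $j_b=j$ and that exactly this value survives is at least
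$$2^{-j}\cdot2^{-j}\big(1-(t_b-1)2^{-j}\big)\ge\frac1{32t_b^2}.$$
Each such step divides the number of survivors by at least $t_b$, so $\prod_bt_b\le4K$. If all steps succeed, exactly one point remains.

The overall probability is at least $32^{-B}(4K)^{-3}/(n+1)=2^{-O(n/k)}/(n+1)$. ∎

## References

Achlioptas, D., and Theodoropoulos, P. 2017. Probabilistic model counting with short XORs. *SAT*.

Beame, P. 1994. A switching lemma primer. Technical report, University of Washington.

Bogdanov, A., and Guo, S. 2013. Sparse extractor families for all the entropy. *ITCS*.

Calabro, C.; Impagliazzo, R.; Kabanets, V.; and Paturi, R. 2008. The complexity of Unique k-SAT: An isolation lemma for k-CNFs. *J. Comput. Syst. Sci.* 74(3).

Clinch, K.; Gaspers, S.; Mackenzie, S.; and Wang, Q. 2026. Faster exponential-time approximate counting via bounded self-reductions. arXiv:2607.06393.

Dell, H., and Lapinskas, J. 2018. Fine-grained reductions from approximate counting to decision. *STOC*. arXiv:1707.04609.

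Dell, H.; Lapinskas, J.; and Meeks, K. 2022. Approximately counting and sampling small witnesses using a colorful decision oracle. *SIAM J. Comput.* 51(4).

Dell, H.; Lapinskas, J.; and Meeks, K. 2024. Nearly optimal independence oracle algorithms for edge estimation in hypergraphs. *ICALP*.

Ermon, S.; Gomes, C.; Sabharwal, A.; and Selman, B. 2014. Low-density parity constraints for hashing-based discrete integration. *ICML*.

Gallager, R. 1963. *Low-Density Parity-Check Codes*. MIT Press.

Gomes, C.; Hoffmann, J.; Sabharwal, A.; and Selman, B. 2007. Short XORs for model counting: From theory to practice. *SAT*.

Gomes, C.; Sabharwal, A.; and Selman, B. 2006. Model counting: A new strategy for obtaining good bounds. *AAAI*.

Guo, H., and Mousa, G. 2026. An FPRAS for no-broken-circuit bases of matroids. arXiv:2612.28979.

Håstad, J. 1986. Almost optimal lower bounds for small depth circuits. *STOC*.

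Jeroslow, R. 1975. On defining sets of vertices of the hypercube by linear inequalities. *Discrete Math.* 11.

Karp, R.; Luby, M.; and Madras, N. 1989. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10(3).

Kundu, M.; Panolan, F.; Saurabh, S.; Xue, J.; and Zehavi, M. 2026. After ETH: Foundations of subexponential parameterized algorithms. arXiv:2612.03668.

Meel, K., and Akshay, S. 2020. Sparse hashing for scalable approximate model counting: Theory and practice. *LICS*.

Montúfar, G.; Pascanu, R.; Cho, K.; and Bengio, Y. 2014. On the number of linear regions of deep neural networks. *NeurIPS*.

Nisan, N., and Zuckerman, D. 1996. Randomness is linear in space. *J. Comput. Syst. Sci.* 52(1).

Serra, T., and Ramalingam, S. 2020. Empirical bounds on linear regions of deep rectifier networks. *AAAI*. arXiv:1810.03370.

Serra, T.; Tjandraatmadja, C.; and Ramalingam, S. 2018. Bounding and counting linear regions of deep neural networks. *ICML*.

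Stargalla, M.; Hertrich, C.; and Reichman, D. 2025. The computational complexity of counting linear regions in ReLU neural networks. *NeurIPS*. arXiv:2505.16716.

Stockmeyer, L. 1985. On approximation algorithms for #P. *SIAM J. Comput.* 14(4).

Thurley, M. 2012. An approximation algorithm for #k-SAT. *STACS*. arXiv:1107.2001.

Traxler, P. 2016. The relative exponential time complexity of approximate counting satisfying assignments. *Algorithmica* 75. arXiv:1208.2561.

Valiant, L., and Vazirani, V. 1986. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.* 47.
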